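# Error feedback and the reliability of communication-efficient decentralized learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential quantization with error feedback allows an adaptive network to retain the mean-square error of its uncompressed counterpart. We ask whether the network also retains its reliability, that is, a probability of large errors that is exponentially small in the inverse step-size $1/\mu$. The answer is not determined by the distortion parameters of the compression operator. With top-$c$ sparsification or uniform quantization, the network has the error exponent of the centralized solution. With rand-$c$ sparsification or randomized gossip, the error probability is $\mu^{p+o(1)}$ for a finite $p$ independent of $\mu$, even when the data are bounded. We identify $p$ for general smooth risks. For consensus networks with small mixing, we evaluate it within absolute constants on every graph, and with the sharp constant $3.591\ldots$ for large degrees. We also show that, for gossip with heterogeneous risks, no tuning recovers both a mean-square error of order $\mu$ and a positive error exponent.

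## I. Introduction

Compressed decentralized strategies are usually judged by their mean-square error. Differential quantization keeps this error on the order of the step-size [2], [3], and error feedback reinjects what the compressor has discarded [4]. Nassif, Vlaski, Carpentiero, Matta, and Sayed [1] combined the two mechanisms in the DEF-ATC strategy. They concluded that compression has no first-order effect on the steady-state mean-square error. Other analyses, including the recent works [5], [6], likewise concern convergence rates and second moments.

Uncompressed networks offer a stronger guarantee. Their probability of an error of fixed size decays like $e^{-I/\mu}$, as is known for adaptive detection [7] and for stochastic gradient descent [8]. This probability is what matters when the estimates trigger decisions or alarms.

The table of compression operators in [1] contains two entries, top-$c$ and biased rand-$c$, with the same distortion parameters and the same bit budget. The theory of [1] cannot distinguish them. We ask whether they are equally reliable, and find that the first preserves the exponent $I$ while the second reduces it to zero.

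The cause is a form of integrator windup. A silent agent keeps adding its disagreement with its neighbors to its error memory. After a long silence, releasing that memory overshoots and multiplies the disagreement. About $\ln(1/\mu)$ such episodes amplify a fluctuation of size $\mu$ to size one.

Power laws in random linear recursions go back to Kesten [9]. They have been established for stochastic gradient descent [10] and for its decentralized version [11]. In those works, the random factor comes from the sampled Hessians and fades as $\mu\to0$. Wang and Elia [12] found power laws in averaging networks with delays and unreliable links, in connection with the loss of mean-square stability. Here the network is mean-square stable, the risks need not be quadratic, and the tail index stays bounded as $\mu\to0$. To our knowledge, neither this effect of error feedback nor its size has been established before.

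Sec. II describes the setting, and Sec. III states the results, which are summarized in Table I. The proofs are in the appendices.

**Table I.** Steady-state probability of an error of fixed size under DEF-ATC.

| Compression operator | Error probability | Theorem |
|---|---|---|
| Top-$c$, probabilistic uniform, or their concatenation | Centralized exponent | 1 |
| Rand-$c$ or gossip, fixed parameters | $\mu^{p+o(1)}$ | 2, 3 |
| Any contractive operator that can be silent | At least $\mu^{C}$ | 4 |
| Gossip, heterogeneous risks, best tuning with $O(\mu)$ mean-square error | $\exp(-\Theta(\mu^{-1/2}\ln\frac1\mu))$ | 5 |

**Notation:** The Euclidean norm is $|\cdot|$, the induced matrix norm is $\|\cdot\|$, and $\|X\|_r=(\mathbb E|X|^r)^{1/r}$. In bounds, $c$ and $C$ denote positive constants that may change from line to line. They never depend on $\mu$ or on time.

## II. Problem setup

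### A. Decentralized optimization under subspace constraints

A network of $K$ agents seeks the minimizer $w^o$ of $J(w)=\sum_kJ_k(w_k)$, where $w=\mathrm{col}\{w_k\}\in\mathbb R^M$ is constrained to a proper subspace $\mathrm{Range}(\mathcal U)$ and $\mathcal U^\top\mathcal U=I$. Let $\Pi=\mathcal U\mathcal U^\top$ and $\Pi^\perp=I-\Pi$.

The combination matrix $\mathcal A$ respects the graph. We take it to be symmetric, with $\mathcal A\mathcal U=\mathcal U$ and $\|\mathcal A-\Pi\|<1$. Then $B=I-\mathcal A$ is positive semidefinite with kernel $\mathrm{Range}(\mathcal U)$. We denote its largest eigenvalue by $\lambda<2$ and its smallest nonzero eigenvalue by $\lambda_*$.

Let $g_i(w)$ stack the stochastic gradients of the agents at time $i$. Our benchmark is the centralized recursion driven by the same data:
$$w^c_i=w^c_{i-1}-\mu\Pi g_i(w^c_{i-1}),\qquad w^c_0=0.$$

### B. The DEF-ATC strategy

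Let $\mathcal C$ stack the agents' compression operators. With damping and mixing parameters $\zeta,\gamma\in(0,1]$ and zero initial conditions, the strategy of [1] is
$$
\begin{aligned}
\chi_i&=w_{i-1}-\tfrac{\mu}{\zeta}g_i(w_{i-1})-\phi_{i-1}+z_{i-1},&
\phi_i&=\phi_{i-1}+\zeta\,\mathcal C(\chi_i),\\
z_i&=\chi_i-\mathcal C(\chi_i),&
w_i&=(I-\gamma B)\phi_i .
\end{aligned}\tag{1}
$$
For fixed $\varepsilon>0$, we study the steady-state error probability
$$\mathsf P(\varepsilon)=\limsup_{i\to\infty}\mathbb P(|w_i-w^o|>\varepsilon).$$

### C. Compression operators

The randomness of the operators is independent across agents and time, and independent of the data.

**Definition 1 (Distortion of order $r$).** The operator has distortion $(\beta,\sigma)$ of order $r$ if $\|v-\mathcal C(v)\|_r\le\beta|v|+\sigma$ for every $v\in\mathbb R^M$. It is *surely contractive* if a single pair with $\beta<1$ works for all $r$.

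On vectors of length $L$, top-$c$ is surely contractive with $\beta^2=1-c/L$ and $\sigma=0$. The probabilistic uniform quantizer of step $\Delta$ and its concatenation with top-$c$ are also surely contractive, with $\sigma=O(\Delta)$.

**Definition 2 (Random sparsifier).** Under *randomized gossip*, each agent sends its whole input with probability $q\in(0,1)$ and otherwise sends nothing. Under *rand-$c$*, it sends $c<L$ uniformly chosen entries, and we put $q=c/L$. In both cases $\mathcal C(v)=D_iv$, with $D_i$ diagonal and $\mathbb ED_i=qI$. We write $\kappa=\ln\frac1{1-q}$.

For $r\ge2$, we have $\mathbb E|v-D_iv|^r\le|v|^{r-2}\,\mathbb E|v-D_iv|^2=(1-q)|v|^r$. The distortion of order $r$ of a random sparsifier is therefore
$$\beta=e^{-\kappa/r},\qquad\sigma=0.\tag{2}$$

## III. Error probability analysis

### A. Modeling assumptions

**Assumption 1 (Risks).** The risks are convex and twice differentiable, and $\mathcal U^\top\nabla^2J(w)\,\mathcal U\succeq\nu I$ for all $w$ and some $\nu>0$.

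**Assumption 2 (Data).** The maps $g_i$ are i.i.d., satisfy $\mathbb Eg_i(w)=\nabla J(w)$, and are Lipschitz with a deterministic constant $L_g$. The vector $g_i(w^o)$ is sub-Gaussian.

These two assumptions hold throughout. They cover regularized logistic regression with bounded features, and least squares with bounded regressors and Gaussian noise. The lower bounds require one more condition.

**Assumption 3 (Non-degeneracy).** The covariance of $g_i(w^o)$ is positive definite, and $I-\gamma B$ is invertible.

### B. Network recursions

Put
$$\eta=\gamma\zeta,\quad H=\eta B,\quad h=\eta\lambda,\quad G_i=g_i(w_{i-1}),\quad e_i=\zeta z_i,\quad u_i=\zeta\chi_i.$$
As in [1], [4], we use the error-compensated iterate $x_i=\phi_i+e_i$. From (1),
$$u_i-e_{i-1}=x_i-x_{i-1}=-H\phi_{i-1}-\mu G_i.\tag{3}$$
The state splits into a slow part $\bar x_i=\Pi x_i$ and a fast part $\xi_i=(\check\phi_i,e_i)$, where $\check\phi_i=\Pi^\perp\phi_i$. They satisfy
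$$\bar x_i=\bar x_{i-1}-\mu\Pi G_i,\qquad w_i-\bar x_i=(I-\gamma B)(\check\phi_i-\Pi e_i).\tag{4}$$

For a random sparsifier, the fast part evolves on $\mathrm{Range}(\mathcal U)^\perp\times\mathbb R^M$ according to
$$\xi_i=T_i\big(\xi_{i-1}-\mu(0,G_i)\big),\tag{5}$$
where
$$T_i(\phi,e)=\big(\phi+\Pi^\perp D_i(e-H\phi),\ (I-D_i)(e-H\phi)\big).$$
Let $\Phi_n=T_n\cdots T_1$ and
$$\Lambda(r)=\lim_{n\to\infty}\tfrac1n\ln\mathbb E\|\Phi_n\|^r.$$
The limit exists by subadditivity and is convex in $r$ by Hölder's inequality. It is at least $-\kappa$, because an entry of the memory may remain unsent.

When $\Lambda(2)<0$, we define the **tail index**
$$p=\sup\{r\ge2:\Lambda(r)<0\}>2.$$
It depends on $\mathcal A$, $\eta$, and the sparsifier. It does not depend on $\mu$, the risks, or the data.

### C. Operators that preserve the error exponent

**Theorem 1 (High moments).** There are constants $c,C$, depending only on $\mathcal A$, the risks, and the data, with the following property. Suppose that $\mathcal C$ has distortion $(\beta,\sigma)$ of order $r$, and that
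$$2\le r\le c/\mu,\qquad\mu\le c\eta,\qquad h\le(1-\beta)/8.$$
Then
$$\sup_i\|w_i-w_i^c\|_r\le C\,\frac{\mu\sqrt r+\sigma}{\eta},\qquad\limsup_{i\to\infty}\|w^c_i-w^o\|_r\le C\sqrt{\mu r}.\tag{6}$$
In particular, suppose that $\mathcal C$ is surely contractive, that $\beta$ and $\eta$ are fixed with $h\le(1-\beta)/8$, and that $\sigma\to0$ as $\mu\to0$. Then, for every $\delta>0$,
$$\lim_{\mu\to0}\ \mu\ln\sup_i\mathbb P(|w_i-w^c_i|>\delta)=-\infty.\tag{7}$$

*Proof.* See Appendix A.

By (6) and Markov's inequality, the centralized error probability is at most $e^{-c/\mu}$, with $c$ depending on $\varepsilon$. By (7), if its exponent exists and is continuous at $\varepsilon$, then $\mathsf P(\varepsilon)$ has the same exponent. For example, if $g_i(w)=w-y_i$ with $y_i$ Gaussian of identity covariance, then $\mathsf P(\varepsilon)=e^{-(1+o(1))\varepsilon^2/\mu}$.

**Remark 1 (Bounded silence).** Relation (7) also holds for any sparsifier that sends each entry at least once in every $d$ consecutive iterations, provided $8hd\le1$. This includes cyclic selection and selection from successive random permutations. The proof is in Appendix A.

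### D. Random sparsifiers

**Theorem 2 (Polynomial error probability).** Consider a random sparsifier with fixed $\gamma,\zeta$. Suppose that Assumption 3 holds, $\Lambda(2)<0$, and $p<\infty$. Then, as $\mu\to0$:

1. For $2\le r<p$, $\ \sup_i\|w_i-w^c_i\|_r=O(\mu)$.
2. For $r>p$, $\ \limsup_i\mathbb E|w_i-w^o|^r=\infty$ for all sufficiently small $\mu$.
3. For every $\varepsilon>0$,
$$\boxed{\ \mathsf P(\varepsilon)=\mu^{\,p+o(1)}.\ }$$

*Proof.* See Appendix B.

On the natural scale $\sqrt\mu$, every moment of order below $p$ thus agrees with the centralized one. In particular, the mean-square error gives no sign of the loss of reliability. The next theorem verifies the hypotheses on $\Lambda$ and evaluates $p$.

**Theorem 3 (Value of the tail index).**

1. If $h\le\min\{1,\kappa/8\}$, then $\Lambda(2)<0$ and $p\ge\kappa/(4h)$.
2. Whenever $\Lambda(2)<0$, the index $p$ is finite for gossip with any $\mathcal A$, and for rand-$c$ with $\mathcal A=A\otimes I_L$.
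3. Consider a consensus network, with $\mathcal A=A\otimes I_L$ and $A=[a_{k\ell}]$ doubly stochastic. Let $b=\max_k(1-a_{kk})$. There is an absolute constant $c_0>0$ such that $\eta b\le c_0q$ implies
$$\frac{\kappa}{8\eta b}\le p\le\frac{13\kappa}{\eta b}.\tag{8}$$
4. In the same setting, let $a=\max_{k\ne\ell}a_{k\ell}/b$, and let $\omega=0.2784\ldots$ solve $\omega e^{1+\omega}=1$. If $a<\omega$, then
$$\frac1{\omega+2\sqrt a}\le\liminf_{\eta\to0}\frac{\eta b\,p}{\kappa}\le\limsup_{\eta\to0}\frac{\eta b\,p}{\kappa}\le\frac1{\omega-a}.\tag{9}$$

*Proof.* See Appendix C.

Neither the number of agents nor the spectral gap appears in (8). The silence of two neighbors already produces the tail, so enlarging the network does not remove it. On a regular graph with equal weights, $a$ is the inverse of the degree. Both bounds in (9) then tend to $1/\omega=3.591\ldots$ as the degree grows.

**Remark 2 (Role of error feedback).** Without the memory, the recursion at $\mu=0$ is $\phi\mapsto\phi-D_iH\phi$. Each step changes $\phi^\top H\phi$ by at most $-(2-h)|D_iH\phi|^2\le0$. No pattern of silences can then increase this measure of disagreement.

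### E. Other operators and other tunings

The loss of reliability does not require a linear operator.

**Theorem 4 (Operators that can be silent).** Fix $\gamma,\zeta,\beta$ with $h\le(1-\beta)/8$, fix $\pi>0$, and let Assumption 3 hold. Suppose that $\mathcal C$ has distortion $(\beta,\sigma)$ of order 2 with $\sigma=O(\mu)$, and that $\mathbb P(\mathcal C(v)=0)\ge\pi$ for every $v$. Then $\mathsf P(\varepsilon)\ge\mu^C$ for small $\mu$.

*Proof.* See Appendix D.

This applies to the top-$c$ uniform quantizer with $\Delta=\mu$ as soon as each agent skips its transmission with some fixed positive probability.

In view of (8), one may try to restore reliability by letting $\eta$ vanish with $\mu$. Heterogeneity among the risks limits this remedy.

**Theorem 5 (Best reliability under tuning).** Consider randomized gossip under Assumption 3, with $\nabla J(w^o)\ne0$. Let $\gamma$ and $\zeta$ depend on $\mu$ in any way, subject to $\gamma\lambda\le1/2$. If $\limsup_i\mathbb E|w_i-w^o|^2=O(\mu)$, then, for small $\mu$,
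$$\mathsf P(\varepsilon)\ge\exp\big(-C\mu^{-1/2}\ln(1/\mu)\big).$$
Conversely, $\gamma=\sqrt\mu$ and $\zeta=1$ give a mean-square error $O(\mu)$ and $\mathsf P(\varepsilon)\le\exp(-c\mu^{-1/2}\ln(1/\mu))$.

*Proof.* See Appendix E.

## IV. Conclusion

Operators with identical mean-square distortion can give DEF-ATC exponentially small or only polynomially small error probabilities. Sure contraction and bounded silence preserve the centralized exponent. Independent random sparsification produces a finite tail index, which is of order $\kappa/(\gamma\zeta b)$ on consensus networks. We have not treated non-symmetric combination matrices, or coarse randomized quantizers that are silent on some inputs only.

## Appendix A: Proof of Theorem 1

Fix a finite horizon. Let $E$, $F$, and $\Gamma$ be the maxima over this horizon of $\|e_i\|_r$, $\|w_i-\bar x_i\|_r$, and $\|G_i\|_r$, respectively. They are finite, and the bounds below do not depend on the horizon.

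**Lemma 1 (Slow part).** For $2\le r\le c/\mu$, the second bound in (6) holds. Moreover, over the horizon,
$$\|w_i-w^c_i\|_r\le CF,\qquad\Gamma\le C(\sqrt r+F).$$

*Proof.* We use the following inequality [13], [14]. If $r\ge2$ and the random vectors $X,Y$ satisfy $\mathbb E[Y|X]=0$, then
$$\|X+Y\|_r^2\le\|X\|_r^2+(r-1)\|Y\|_r^2.$$

Let $y\in\mathbb R^M$ and $d\in\mathrm{Range}(\mathcal U)$ be determined by the past. Given the past, the vector $d-\mu\Pi[g_i(y+d)-g_i(y)]$ has a mean of norm at most $(1-\mu\nu)|d|$. It deviates from this mean by at most $2\mu L_g|d|$. Hence, for $r\le c/\mu$,
$$\big\|d-\mu\Pi[g_i(y+d)-g_i(y)]\big\|_r\le(1-\mu\nu/2)\|d\|_r.\tag{10}$$

Define $m_i=(1-\mu)m_{i-1}-\mu\Pi g_i(w^o)$, with $m_0=0$. This is a weighted sum of independent centered sub-Gaussian vectors whose squared weights sum to at most $\mu$. Thus $\|m_i\|_r\le C\sqrt{\mu r}$. For $d_i=w^c_i-w^o-m_i$, relation (10) gives
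$$\|d_i\|_r\le(1-\mu\nu/2)\|d_{i-1}\|_r+\mu(1+L_g)\|m_{i-1}\|_r.$$
This proves the second bound in (6), and also $\sup_i\|w^c_i-w^o\|_r\le C$.

Next, (4) and (10) give
$$\|\bar x_i-w^c_i\|_r\le(1-\mu\nu/2)\|\bar x_{i-1}-w^c_{i-1}\|_r+\mu L_gF,$$
so that $\|w_i-w^c_i\|_r\le CF$. The bound on $\Gamma$ follows from $|G_i|\le|g_i(w^o)|+L_g|w_{i-1}-w^o|$. ∎

We turn to the fast part. By (3), $x_i=(I-H)x_{i-1}+He_{i-1}-\mu G_i$. Therefore
$$Hx_i=\sum_{n=0}^{i-1}(I-H)^n\big(H^2e_{i-1-n}-\mu HG_{i-n}\big).\tag{11}$$
For $0\le t\le h\le1$, we have $t^2(1-t)^n\le t^2(1+nt/2)^{-2}\le h^2(1+nh/2)^{-2}$. It follows that
$$\sum_{n\ge0}\|(I-H)^nH^2\|\le h^2+2h\le3h.\tag{12}$$
Also, $\sum_n\|(I-H)^nH\|\le\lambda/\lambda_*$. Since $H\phi=Hx-He$, relation (3) yields
$$\|x_i-x_{i-1}\|_r\le4hE+C\mu\Gamma.\tag{13}$$

Definition 1 gives $\|e_i\|_r\le\beta\|u_i\|_r+\sigma$, and so
$$E\le\beta(1+4h)E+C\mu\Gamma+\sigma.$$
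As $1-\beta(1+4h)\ge4h$, we obtain $E\le C(\mu\Gamma+\sigma)/\eta$. The recursion for $x_i$ also gives $\|\Pi^\perp x_i\|_r\le(hE+\mu\Gamma)/(\eta\lambda_*)$. By (4),
$$F\le C(\mu\Gamma+\sigma)/\eta.$$
Inserting the bound on $\Gamma$ from Lemma 1 and using $\mu\le c\eta$ proves (6). It also shows that $\|\xi_i\|_r\le C(\mu\sqrt r+\sigma)/\eta$.

With $r=c/\mu$, Markov's inequality bounds the probability in (7) by $\big(C(\sqrt\mu+\sigma)/(\eta\delta)\big)^{c/\mu}$. This proves (7).

For Remark 1, each entry of $e_i$ is the sum of the increments of the same entry of $x$ since it was last sent. By (13), $E\le d(4hE+C\mu\Gamma)$. Hence $E\le Cd\mu\Gamma$, and the rest of the argument is unchanged. ∎

## Appendix B: Proof of Theorem 2

### A. Upper bounds

Let $2\le r<p$. The $L^r$ norm of $\|\Phi_n\|$ decays geometrically. By (5),
$$\xi_i=-\mu\sum_{j\le i}T_i\cdots T_j(0,G_j),$$
and $G_j$ is independent of $T_j,\ldots,T_i$. Thus $F\le C\mu\Gamma$, and Lemma 1 proves part 1. Markov's inequality and the centralized bound then give $\mathsf P(\varepsilon)=O(\mu^r)$ for every $r<p$.

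### B. A coupling

For every large $i_0$, the event $|w_{i_0}-w^o|\le C\sqrt\mu$ has probability at least $1/2$. Condition on a past in this event.

Run two copies of (1) with the same sparsifiers and the same data, except that the data at time $i_0+1$ are drawn independently. Let $G,G'$ be the two gradients at that time. We write $\delta$ for differences between the copies and count time from $i_0$.

We absorb the first gradient difference into the initial condition, setting
$$\delta\xi_0=-\mu(0,G-G'),\qquad\delta\bar x_0=-\mu\Pi(G-G').$$
By (4), (5), and the Lipschitz property, for $n\ge1$,
$$|\delta\xi_n-T_n\delta\xi_{n-1}|+|\delta\bar x_n-\delta\bar x_{n-1}|\le C\mu\big(|\delta\xi_{n-1}|+|\delta\bar x_{n-1}|\big).\tag{14}$$

**Lemma 2 (Moment growth).** Let $X_n=|\delta\xi_n|/\mu$. Fix $r\ge p$ and $\vartheta>0$. For small $\mu$ and all $n$,
$$\mathbb EX_n^r\le Ce^{n(\Lambda(r)+\vartheta)}.$$
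If $r>p$, then also $\mathbb EX_n^r\ge ce^{n(\Lambda(r)-\vartheta)}$.

*Proof.* We use adapted norms, a standard tool for $L^r$ growth rates of matrix products [15]. Let $\rho_*=e^{\Lambda(r)/r}\ge1$.

*Upper bound.* For $\rho>\rho_*$, the formula
$$N(\xi)^r=\sum_{m\ge0}\rho^{-rm}\,\mathbb E|\Phi_m\xi|^r\tag{15}$$
defines a norm with $\mathbb EN(T_1\xi)^r\le\rho^rN(\xi)^r$. By (14), the sum $\|N(\delta\xi_n)\|_r+\|\delta\bar x_n\|_r$ grows by a factor of at most $\rho+C\mu$ per step. This proves the upper bound.

*An expanding quotient.* Let $r>p$, so that $\rho_*>1$. Among the subspaces invariant under all the finitely many values of $T_1$, choose one, $\mathcal W$, of maximal dimension subject to having $L^r$ growth rate $\rho_{\mathcal W}<\rho_*$. It is a proper subspace. Choose
$$\max\{1,\rho_{\mathcal W}\}<\rho_1<\rho_2<\rho_3<\rho_*.$$
On $\mathcal W$, formula (15) with $\rho=\rho_1$ defines a norm $N_1$.

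On the quotient by $\mathcal W$, the series (15) with $\rho=\rho_3$ diverges at every nonzero vector. To see this, note that the vectors at which it converges form an invariant subspace with growth rate at most $\rho_3$. On the preimage of that subspace, $\Phi_n$ is block triangular, and its off-diagonal block is a sum of $n$ products of independent factors. The preimage therefore also has growth rate at most $\rho_3$. By maximality, it equals $\mathcal W$.

By compactness, the divergence is uniform on the unit sphere of the quotient. Let $N_2^r$ be a sufficiently long partial sum of the series. Then, on the quotient,
$$\mathbb EN_2(T_1\xi)^r\ge\rho_3^r\big(N_2(\xi)^r-|\xi|^r\big)\ge\rho_2^rN_2(\xi)^r.$$

*Lower bound.* Identify the quotient with $\mathcal W^\perp$, and let $Q$ be the orthogonal projection onto it. Put
$$\alpha_n=\|N_2(Q\delta\xi_n)\|_r,\qquad\alpha_n'=\|N_1((I-Q)\delta\xi_n)\|_r+\|\delta\bar x_n\|_r.$$
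By (14),
$$
\begin{aligned}
\alpha_n&\ge\rho_2\alpha_{n-1}-C\mu(\alpha_{n-1}+\alpha'_{n-1}),\\
\alpha'_n&\le(\rho_1+C\mu)\alpha'_{n-1}+C\alpha_{n-1}.
\end{aligned}
$$
Fix $\rho\in(\rho_1,\rho_2)$. Taking first $\theta>0$ small and then $\mu$ small, we get
$$\alpha_n-\theta\alpha_n'\ge\rho\,(\alpha_{n-1}-\theta\alpha'_{n-1}).$$

It remains to check the initial condition. An invariant subspace containing $\{0\}\times\mathbb R^M$ contains $(\Pi^\perp Dv,0)$ for every $v$ and every possible value $D$ of $D_1$. Since $\mathbb ED_1=qI$, it is the whole space. Hence $v\mapsto Q(0,v)$ is not the zero map.

The vector $G-G'$ is within $O(\sqrt\mu)$ of the difference of two independent copies of $g_i(w^o)$. Assumption 3 therefore gives $\alpha_0\ge c\mu$, while $\alpha'_0\le C\mu$. For small $\theta$, we conclude that $\alpha_n\ge c\mu\rho^n$. The number $\rho$ can be taken arbitrarily close to $\rho_*$. ∎

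### C. Lower bounds

For $n\ge1$, we have $\delta\phi_{n+1}-\delta\phi_n=D_{n+1}\delta u_{n+1}$ and $|\delta u_{n+1}-\delta e_n|\le C|\delta\phi_n|$. The largest entry of $\delta u_{n+1}$ is sent with conditional probability $q$. On that event, since $I-\gamma B$ is invertible,
$$|\delta\xi_n|\le C\big(|\delta w_n|+|\delta w_{n+1}|\big).\tag{16}$$
The two copies have the same law. Lemma 2 and (16) therefore prove part 2.

For part 3, let $s$ be the right derivative of $\Lambda$ at $p$. It is positive, since $\Lambda(2)<0=\Lambda(p)$. For small $\tau>0$, set
$$r_1=p+\tau,\qquad r_2=p+2\tau,\qquad\vartheta=\tau^2,\qquad t_n=e^{n(s-3\tau)}.$$
Lemma 2 and convexity give
$$\mathbb E[X_n^{r_1};X_n\le t_n]\le t_n^\tau\,\mathbb EX_n^p\le Ce^{n(\tau s-2\tau^2)},\qquad\mathbb EX_n^{r_1}\ge ce^{n(\tau s-\tau^2)}.$$
For large $n$, at least half of $\mathbb EX_n^{r_1}$ thus comes from the event $X_n>t_n$. By Hölder's inequality and $\Lambda(r_2)=2\tau s+o(\tau)$,
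$$\mathbb P(X_n>t_n)\ge\frac{(\frac12\mathbb EX_n^{r_1})^{r_2/\tau}}{(\mathbb EX_n^{r_2})^{r_1/\tau}}\ge c\,e^{-n(ps+o_\tau(1))},$$
where $o_\tau(1)\to0$ as $\tau\to0$.

Choose the least $n$ with $\mu t_n\ge4C\varepsilon$, where $C$ is the constant in (16). With probability at least $c\mu^{p+o_\tau(1)}$, one of the two copies has an error larger than $\varepsilon$ at time $i_0+n$ or $i_0+n+1$. This holds for all large $i_0$, so $\mathsf P(\varepsilon)\ge c\mu^{p+o_\tau(1)}$. Letting $\mu\to0$ and then $\tau\to0$ completes the proof. ∎

## Appendix C: Proof of Theorem 3

Throughout this appendix, $\mu=0$ and the initial state is arbitrary.

### A. Parts 1 and 2

Let $2\le r\le\kappa/(4h)$. By (2), $\beta(1+4h)<1$. Including the initial condition in (11), we obtain
$$\|e_{i+1}\|_r\le\beta\Big[(1+h)\|e_i\|_r+\sum_{n<i}\|(I-H)^nH^2\|\,\|e_{i-1-n}\|_r+|(I-H)^iHx_0|\Big].$$
By (12), the coefficients of the past memories sum to less than one. These coefficients and the forcing term decay geometrically. Induction therefore gives $\|e_i\|_r\le C\rho^i$ for some $\rho<1$. The recursion for $x_i$ then shows that $\|\Pi^\perp x_i\|_r$ also decays geometrically. Hence $\Lambda(r)<0$, which proves part 1.

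Under gossip, start from $e=0$. Let all agents be silent for $n-1$ steps and then transmit. This event has positive probability, multiplies $\phi$ by $I-nH$, and restores $e=0$. If $nh>2$, repeating it shows that $\Lambda(r)>0$ for large $r$.

If $\mathcal A=A\otimes I_L$, the recursion splits into $L$ scalar recursions. Under either sparsifier, each of them has the law of scalar gossip with parameter $q$, so $\Lambda$ is that of scalar gossip. This proves part 2, and it allows us to take $L=1$ below.

The lower bound in (8) follows from part 1, since $\lambda\le2b$ and $q\le\kappa$.

### B. Upper bounds in (8) and (9)

Let $S$ be a set of at most two agents. Let $P_S$ and $P_T$ be the coordinate projections onto $S$ and its complement.

*An ideal cycle.* Start from $e=0$. Freeze the agents in $S$ for $n$ steps, and let the others transmit at every step. Then
$$x_{j+1}=x_j-H\phi_j,\qquad\phi_j=P_Sx_0+P_Tx_j.\tag{17}$$
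On the subspace $\mathbf 1^\perp$, define
$$H_S=H^{1/2}P_SH^{1/2},\quad H_T=H^{1/2}P_TH^{1/2},\quad R=I-H_T\succeq0,\quad\Sigma=\sum_{j<n}R^j.$$
We have $H^{1/2}\phi_j=R^jH^{1/2}x_0$ and $x_n=\phi_n-P_SH\sum_{j<n}\phi_j$. The cycle therefore acts on $H^{1/2}x$ through the matrix
$$\mathcal M=R^n-H_S\Sigma.$$
This matrix is similar to the symmetric matrix $R^n-\Sigma^{1/2}H_S\Sigma^{1/2}$, which has at most two negative eigenvalues.

Let $\rho>1$. Since $I-R^n=\Sigma H_T$ and $nR^n\preceq\Sigma$,
$$\Sigma^{-1}(R^n+\rho I)\preceq\rho H_T+\frac{1+\rho}{n}I.$$
Test the symmetric matrix on $\Sigma^{-1/2}H^{1/2}v$, where $Bv\ne0$. We find that $\mathcal M$ has an eigenvalue at most $-\rho$ whenever
$$|P_SBv|^2-\rho|P_TBv|^2\ge\frac{1+\rho}{n\eta}\,v^\top Bv.\tag{18}$$

*The random cycle.* Suppose that $nh\le C_1$ and that $\epsilon=\sqrt{h/q}$ is small. The constants in this step depend only on $C_1$.

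Let $m=\lceil(hq)^{-1/2}\rceil$. A cycle consists of $m$ unconstrained steps, $n$ steps during which $S$ is silent, and $m$ further unconstrained steps. We condition only on the prescribed silences, which have probability $e^{-\kappa|S|n}$. Let $\overline{\mathcal M}$ be the conditional mean of the product over one cycle. Since $T_i$ is affine in $D_i$, this mean is obtained by replacing each unconstrained diagonal entry of $D_i$ by $q$.

Use the coordinates $(f,e)$, with $f=(H/h)^{1/2}x$, and start the mean recursion from a state with $|f|+|e|\le1$. Each step changes $x$ by at most $h(|f|+|e|)$. Since $mh\le2\epsilon$, the state stays bounded over the cycle. Also, $(1-q)^m\le\epsilon$ and $h/q=\epsilon^2$. Consequently:

- The first $m$ steps change $f$ by $O(\epsilon)$ and leave $|e|=O(\epsilon)$.
- In the next $n$ steps, $P_S\phi$ is frozen and $|P_Te|$ remains $O(\epsilon)$. Thus $x$ stays within $O(\epsilon)$ of the solution of (17) started at the same point.
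- The last $m$ steps change $f$ by $O(\epsilon)$ and again leave $|e|=O(\epsilon)$.

Hence $\overline{\mathcal M}$ is within $O(\epsilon)$ of $\mathrm{diag}(\mathcal M,0)$. The latter is diagonalizable with bounded condition number, because $n(1-h)^nI\preceq\Sigma\preceq nI$.

By the Bauer–Fike theorem, along the segment joining the two matrices all eigenvalues remain in discs of radius $O(\epsilon)$ around those of $\mathrm{diag}(\mathcal M,0)$. At most two of the centers are negative. Under (18), the connected component of the union of discs that contains the smallest center therefore consists of at most two discs. By continuity of eigenvalues, $\overline{\mathcal M}$ has spectral radius at least $\rho-O(\epsilon)$.

Over $j$ cycles, Jensen's inequality gives
$$\mathbb E\|\Phi_{j(n+2m)}\|^p\ge e^{-\kappa|S|nj}\,\|\overline{\mathcal M}^{\,j}\|^p.$$
Since $\Lambda(p)=0$, we conclude that
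$$p\le\frac{\kappa|S|n}{\ln(\rho-O(\epsilon))}.\tag{19}$$

*Choice of $S$.* Let $v$ be the indicator vector of an agent $k$ with $1-a_{kk}=b$.

For (8), let $S$ consist of $k$ and its neighbor of largest weight, and write this weight as $tb$. Take $\rho=2$. The left side of (18) is at least
$$b^2\big[1+t^2-2t(1-t)\big]\ge\tfrac23b^2.$$
Thus $n=\lceil9/(2\eta b)\rceil$ satisfies (18), and $nh$ is bounded by an absolute constant. Since $9/\ln2<13$, relation (19) proves (8) for small enough $c_0$.

For (9), take $S=\{k\}$ and $\rho=1/\omega$. The left side of (18) is at least $b^2(1-a/\omega)$, so we may take
$$n=\Big\lceil\frac{1+\omega}{(\omega-a)\eta b}\Big\rceil.$$
As $\ln\rho=1+\omega$, relation (19) gives the upper bound in (9).

### C. Lower bound in (9)

Here $A$ and $q$ are fixed and $\eta\to0$. Subtracting a consensus vector from $x$ and $\phi$, we may assume that $x_i\perp\mathbf 1$ for all $i$.

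For scalars $x,\phi$, define
$$N(x,\phi)=\max\Big\{|\phi|,\ \sup_{t\ge0}e^{-\omega t}|x-t\phi|\Big\}.$$
This function is 1-Lipschitz in $x$. The line $t-1$ is tangent to $e^{\omega t}$ at $t=1+1/\omega$, so $|1-t|\le e^{\omega t}$ for $t\ge0$. It follows that
$$N(x,x)=|x|\le N(x,\phi),\qquad N(x-t\phi,\phi)\le e^{\omega t}N(x,\phi)\quad(t\ge0).\tag{20}$$

For each agent, divide the times $0,\ldots,n$ into intervals, starting a new interval at each of its transmissions. Call an interval *long* if it is the first one or if it contains more than $d=\lceil\eta^{-1/2}\rceil$ times. Let $S_i$ be the set of agents that are in a long interval at time $i$, and put
$$V_i^2=\sum_{k\in S_i}N(x_{k,i},\phi_{k,i})^2+\sum_{k\notin S_i}x_{k,i}^2.$$
By (20), a transmission and the accompanying change of $S_i$ cannot increase $V$.

For $k\notin S_i$, the value $\phi_{k,i}$ is a value of $x_k$ from the last $d$ steps. Hence $|\phi_i|\le C\max_{i-d\le j\le i}V_j$. Summing the increments of $x$, we obtain, for such $k$,
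$$|\phi_{k,i}-x_{k,i}|\le C\eta d\max_{i-2d\le j\le i}V_j.$$
Replacing $\phi_{k,i}$ by $x_{k,i}$ outside $S_i$ therefore changes the next update by $o(\eta)$ times this maximum.

After the replacement, the update has three parts:

- An agent $k\in S_i$ subtracts $\eta(1-a_{kk})\phi_k$ from $x_k$. By (20), this multiplies its value of $N$ by at most $e^{\omega\eta b}$.
- The other agents apply a principal submatrix of $I-\eta B$, whose norm is at most one.
- The remaining terms are $\eta$ times off-diagonal entries of $A$ in the rows or the columns indexed by $S_i$. Each of these two blocks of $A$ has Frobenius norm at most $b\sqrt{a|S_i|}$.

If $S_i$ is empty, the update contracts by the factor $1-\eta\lambda_*$. Altogether,
$$V_{i+1}\le e^{\eta\psi_i}V_i+o(\eta)\max_{i-2d\le j\le i}V_j,$$
where $\psi_i=-\lambda_*$ if $S_i=\emptyset$, and $\psi_i=b(\omega+2\sqrt a)|S_i|$ otherwise.

The $\psi_i$ are bounded and $\eta d\to0$. Induction thus gives $V_i\le V_0\exp\big(\eta\sum_{j<i}(\psi_j+o(1))\big)$. For fixed $\delta\in(0,\lambda_*)$ and small $\eta$, it follows that
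$$\|\Phi_n\|\le C\exp\Big(-\eta\delta n+\eta\big[b(\omega+2\sqrt a)+2\delta\big]\sum_{i<n}|S_i|\Big).\tag{21}$$

Fix $\theta\in(0,\kappa)$. An interval containing $m+1$ times requires $m$ silent steps. Summing over the possible families of long intervals, and using independence across agents, we get
$$
\begin{aligned}
\mathbb E\,e^{\theta\sum_{i<n}|S_i|}&\le\Big[\sum_{m\ge0}e^{\theta(m+1)-\kappa m}\Big]^K\Big[1+\sum_{m\ge d}e^{\theta(m+1)-\kappa m}\Big]^{Kn}\\
&\le C(1+o(1))^n.
\end{aligned}
$$
Raise (21) to the power
$$r=\frac{\theta}{\eta\,[\,b(\omega+2\sqrt a)+2\delta\,]}.$$
The product $r\eta\delta$ is a positive constant, so $\Lambda(r)<0$ for small $\eta$. Letting $\theta\uparrow\kappa$ and $\delta\downarrow0$ proves the lower bound in (9). ∎

## Appendix D: Proof of Theorem 4

Let $\theta=(1-\beta)/4$, and let $C_2$ be a large constant chosen below. Call the scaled compressor input $u$, together with the current $\phi$, *loaded* if
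$$|u|\ge C_2\mu,\qquad|\Pi u|\le\theta|u|,\qquad|\check\phi|\le\tfrac\theta2|u|,\qquad|\phi-w^o|\le1+2|u|.$$

*Amplification.* Suppose that $u$ is loaded. For large $C_2$, Markov's inequality shows that the new memory satisfies $|e'|\le(1-2\theta)|u|$ with probability at least $c$. On this event, $\phi'=\phi+u-e'$ satisfies
$$\tfrac\theta2|u|\le|\check\phi'|\le3|u|,\qquad|\phi'-w^o|\le1+4|u|.$$

Let the network now be silent for $n-1$ steps, where $n$ is fixed so that $n\eta\lambda_*\theta/2\ge2+6/\theta$. The next input is
$$u'=e'-nH\phi'-\mu\sum_{j=1}^nG_j,$$
with all the gradients evaluated at the same point. With probability at least $1/2$ over the data, the last term has norm at most $Cn\mu(1+|u|)$. This is at most $|u|$ for large $C_2$ and small $\mu$.

Then $|\Pi u'|\le2|u|$ and $|u'|\ge6|u|/\theta$, so $u'$ is loaded. The whole cycle has probability at least $c\pi^{n-1}$, which does not depend on $\mu$.

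*Initialization.* By Appendix A with $r=2$, at every large time we have $|e|+|\check\phi|\le C\mu$ and $|\phi-w^o|\le C\sqrt\mu$ with probability at least $1/2$. After $n_0-1$ silent steps, for small $\mu$,
$$u/\mu=y-Z+O(1),\qquad Z=\sum_{j=1}^{n_0}\big(g_j(w^o)-\nabla J(w^o)\big).$$
Here $y=-n_0(H\phi/\mu+\nabla J(w^o))$ is determined by the past and satisfies $\Pi y=0$. The constant in $O(1)$ does not depend on $n_0$.

Fix a unit vector $v\perp\mathrm{Range}(\mathcal U)$. By the central limit theorem and Assumption 3, each of the two events
$$\big\{|\Pi Z|\le\sqrt{n_0},\ \ \pm v^\top Z\ge3\sqrt{n_0}/\theta\big\}$$
has probability at least $c$ for large $n_0$. Choose the sign opposite to that of $v^\top y$. On the corresponding event, $u$ is loaded, provided $n_0$ is a large enough constant.

After $O(\ln(1/\mu))$ cycles, we reach $|w-w^o|\ge c|\check\phi|>\varepsilon$. The probability of the whole sequence is at least $\mu^C$. ∎

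## Appendix E: Proof of Theorem 5

*The mixing cannot be too weak.* By hypothesis, $w_i$ is bounded in $L^2$, and hence so is $\phi_i$. Since $\mathbb E|\phi_i-\phi_{i-1}|^2=q\,\mathbb E|u_i|^2$, so are $u_i$, $e_i$, and $x_i$. By (3), the time average of $\mathbb E[\eta B\phi_{i-1}+\mu G_i]$ therefore tends to zero.

We have $B\phi_i=(I-\gamma B)^{-1}B(w_i-w^o)$ and $\|(I-\gamma B)^{-1}\|\le2$. In steady state, it follows that $\mathbb EB\phi_i=O(\sqrt\mu)$ and $\mathbb EG_i=\nabla J(w^o)+O(\sqrt\mu)$. As $\nabla J(w^o)\ne0$, this forces $\eta\ge c\sqrt\mu$.

*Lower bound.* Use the coupling of Appendix B, and let all agents transmit at time $i_0+1$. Both memories are then zero, and the difference between the predictors is $y_0=-\mu(G-G')$. Let $v$ be a unit eigenvector of $B$ for $\lambda$. By Assumption 3, with probability at least $c$ we have $|v^\top y_0|\ge c\mu$ and $|y_0|\le C\mu$.

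Put $n=\lceil4/h\rceil\le C/\sqrt\mu$. Impose $m$ cycles, each consisting of $n-1$ silent steps followed by a step in which all agents transmit. At the ends of the cycles, the differences $y_j$ between the predictors satisfy
$$|y_{j+1}-(I-nH)y_j|\le n\mu L_g|y_j|\le C\sqrt\mu\,|y_j|.$$
Let $\rho=\|I-nH\|=nh-1\ge3$. Then
$$|y_m|\ge\rho^m|v^\top y_0|-\big[(\rho+C\sqrt\mu)^m-\rho^m\big]|y_0|.$$
For $m=O(\ln(1/\mu))$ and small $\mu$, the right side is at least $c\mu3^m$. Some such $m$ therefore gives $|y_m|>4\varepsilon$. The two estimates then differ by more than $2\varepsilon$, so one of them has an error larger than $\varepsilon$.

The imposed pattern is independent of the data and has probability at least $\min\{q,1-q\}^{K(nm+1)}$. This proves the lower bound.

*Upper bound.* Take $\gamma=\sqrt\mu$ and $\zeta=1$. By (2), Theorem 1 applies for $2\le r\le c/\sqrt\mu$ and gives $\limsup_i\|w_i-w^o\|_r\le C\sqrt{\mu r}$. The choice $r=2$ bounds the mean-square error by $O(\mu)$. The choice $r=c/\sqrt\mu$ and Markov's inequality give
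$$\mathsf P(\varepsilon)\le\big(C\mu^{1/4}/\varepsilon\big)^{c/\sqrt\mu}.\qquad∎$$
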